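# Noise as a Discount on Interactions in Markov Decision Processes: The Size of Near-Optimal Policies Under Local Stochasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Some kinds of transition noise are known to shorten the planning horizon of a Markov Decision Process (MDP). We ask whether noise also makes good policies small. Consider an MDP on $n$ binary variables, each of which is independently reset with probability $\epsilon$ at every step. Rewards and dynamics are arbitrary, except that the noise-free dynamics have in-degree at most $\kappa$, as they do when each of $\kappa$ actions is invertible. We prove that acting greedily on an additive model with interactions of order at most $d$ loses $O_{\epsilon,\kappa}((1-\epsilon)^{d})$ reward per step, uniformly in $n$ and in the discount factor. Such a model takes $O(n^d)$ bits and can be computed in polynomial time for fixed $\epsilon$, $\kappa$ and $d$. The rate is optimal among all policy representations with $o(n^{d+1})$ bits. The worst-case size of a policy with loss $\delta$ is therefore polynomial in $n$, with exponent $\big(\ln(1/\delta)+\tilde\Theta(\epsilon^{-1}\ln\kappa)\big)/\ln\frac1{1-\epsilon}$, where the tilde hides one factor of $\ln(1/\epsilon)$. Under sticky noise or global reset noise, the size remains exponential.

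## 1. Introduction

A policy can be inspected only if it can be written down. When the state consists of $n$ binary variables, an optimal policy is a table with $2^n$ entries, and in general it has no useful summary. In supervised learning, noise helps to explain why small models are competitive despite similar worst cases (Semenova et al., 2023; Boner et al., 2024).

Chen et al. (2026) took up this explanation for sequential decisions. They proved that sticky noise and reset noise have the same effect as lowering the discount factor. Their measure of simplicity is the planning horizon, and they leave open whether noise simplifies the representation of a policy. These are different properties. We show that under both of their noise models, a near-optimal policy can require $2^{\Omega(n)}$ bits.

The situation changes when noise acts on each variable separately. Write a value function as a sum of main effects, pairwise interactions, and so on. Resetting the whole state shrinks all these terms by a common factor, which is why it resembles discounting. Resetting each variable with probability $\epsilon$ shrinks an interaction among $j$ variables by $\rho^j$, where $\rho=1-\epsilon$. In this sense, *local noise is a discount factor on interaction order*.

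Shrinkage alone does not give small policies. Values can vary by as much as $1/(1-\gamma)$, a policy can steer into the rare states where a truncated model is wrong, and the dynamics can correct errors and so undo the noise. We show that one parameter controls all three obstacles: the in-degree $\kappa$ of the noise-free dynamics. It bounds the spread of every value function independently of $n$ and $\gamma$ (Section 4). Dropping interactions above order $d$ then costs $O(\rho^d)$ per step, just as dropping rewards after time $d$ costs $O(\gamma^d)$. The resulting policy can be found efficiently (Section 5).

We then prove a lower bound against every representation, including trees, programs and neural networks (Section 6). It matches the rate $\rho^d$. It also shows that the leading constant must be exponential in $\epsilon^{-1}\ln\kappa$, because an environment can accumulate many tiny advantages in an error-corrected counter. Table 1 collects the results.

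*Table 1.* **Worst-case size of a policy with small per-step loss $\delta$.** The parameters $\epsilon,\delta$ are fixed and $n$ grows.

| Noise model | In-degree | Bits required |
|---|---|---|
| None, sticky, or global reset | $2$ | $2^{\Omega(n)}$ (Proposition 6.3) |
| Local reset | at most $\kappa$ | Polynomial, with exponent $\dfrac{\ln(1/\delta)+\tilde\Theta(\epsilon^{-1}\ln\kappa)}{\ln(1/\rho)}$, attained by additive models (Corollary 6.2) |
| Local reset | unrestricted | Superpolynomial (Theorem 6.1) |

## 2. Related Work

**Noise, discounting and simplicity.** A reduced discount factor can offset approximation and estimation error (Petrik & Scherrer, 2008; Jiang et al., 2015), and it costs little when values vary little (Jiang et al., 2016). Chen et al. (2026) derive reduced discounts from noise. Our noise model applies their reset noise to each variable. For continuous states, Belomestny (2026) determines how noise affects the simulator calls needed to estimate one optimal value, and Maran et al. (2024) use Fourier projection for smooth MDPs. Sparse sampling (Kearns et al., 1999) plans afresh at each state. These works do not bound the size of an explicit policy by a polynomial in the number of variables.

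**Factored MDPs.** Sums of low-order terms are the standard approximation to value functions of factored MDPs (Koller & Parr, 1999; Guestrin et al., 2003). Guarantees for them typically assume that the approximation is good (e.g., Deng et al., 2022). Compact dynamics do not ensure this, nor the existence of compact policies (Allender et al., 2002; Liberatore, 2004). We derive the quality of the approximation from noise. We likewise derive the control of distribution shift that is usually assumed for fitted value iteration (Munos & Szepesvári, 2008).

**Noisy computation.** Irreversible circuits can correct errors (von Neumann, 1956), whereas noisy reversible circuits forget their input in logarithmic time (Aharonov et al., 1996). The closest work in technique is Baumann et al. (2026). They combine forward and reverse hypercontractivity to show that a noisy system erasing $\log_2\kappa$ bits per step forgets in time $\kappa^{O(1/\epsilon^2)}$ after an initial washout, whatever its size. A fixed policy makes our model such a system. The existence of a dimension-free horizon is thus essentially theirs, and Section 4 follows their plan. We apply the reverse inequality over many steps, which gives the exponent needed to nearly match our lower bound. Our main contribution is the pair of bounds on policy size. We also use low-degree learning (Linial et al., 1993) and the idea of detecting a small bias with a counter (Hellman & Cover, 1970).

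## 3. Preliminaries and Notation

Let $M=(S,A,P,R)$ be an MDP with $S=\{-1,1\}^n$, finite $A$, and $R:S\to[0,1]$. Let $\mu$ be the uniform distribution on $S$. Means $\mathbb E u$, inner products, and $\|u\|_p=(\mathbb E|u|^p)^{1/p}$ are taken under $\mu$. Write $P_au(s)=\sum_{s'}P(s'|s,a)u(s')$.

**Local reset noise.** Fix $\epsilon\in(0,1)$ and put $\rho=1-\epsilon$. After each transition of $M$, every variable is independently replaced by a fair coin with probability $\epsilon$. Call this kernel $N$. For $I\subseteq[n]$, the monomial $\chi_I(s)=\prod_{i\in I}s_i$ satisfies
$$N\chi_I=\rho^{|I|}\chi_I .$$
Every function has an orthonormal expansion $u=\sum_I\hat u(I)\chi_I$. We write $u_{\le d}$ for the part with $|I|\le d$, and call such a function an *additive model of order $d$*.

**Loss.** Policies are stationary and may be randomized. The value of $\pi$ in the noisy MDP solves $V^\pi_\gamma=R+\gamma P^\pi NV^\pi_\gamma$, and $V^*_\gamma$ is the optimal value. The per-step return and loss are
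$$J_\gamma(\pi)=(1-\gamma)\,\mathbb E V_\gamma^\pi,\qquad \Delta_\gamma(\pi)=\max_{\pi'}J_\gamma(\pi')-J_\gamma(\pi).$$
Their limits as $\gamma\uparrow1$ are denoted $J_1$ and $\Delta_1$. Under local noise, $J_1$ is the long-run average reward from every starting state.

**In-degree.** The *in-degree* of $M$ is
$$\max_{s'}\sum_s\max_aP(s'|s,a).$$
For deterministic dynamics it is the largest number of predecessors of a state. Throughout, $\kappa\ge2$ is an upper bound on it. For example, the in-degree is at most:

- $|A|$, if each action is a permutation of $S$ or a doubly stochastic matrix;
- $|A|$, if every possible transition can be undone by one deterministic action;
- $2^r|A|$, if each action alters only its own set of $r$ variables, in a way that may depend on the entire state.

We assume no locality, smoothness or factorization of $P$ or $R$.

## 4. Local Noise Limits the Spread of Values

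In general, two states can differ in value by $1/(1-\gamma)$. The next theorem replaces this by a constant for typical states. Its proof is in Appendix A.1.

**Theorem 4.1** (Spread of Values). *There is a number $H=H(\epsilon,\kappa)=\kappa^{O(\ln(2/\epsilon)/\epsilon)}$ such that every policy $\pi$ in every MDP of in-degree at most $\kappa$ satisfies:*

1. *$\|V^\pi_\gamma-\mathbb EV^\pi_\gamma\|_2\le H$ for all $\gamma\in(0,1)$;*
2. *$|V^\pi_\gamma(s)-\mathbb EV^\pi_\gamma|\le H/2+\lceil\epsilon^{-1}\ln 3n\rceil$ for all $\gamma\in(0,1)$ and $s\in S$;*
3. *$|\Delta_\gamma(\pi)-\Delta_{\gamma'}(\pi)|\le H|\gamma-\gamma'|$ for all $\gamma,\gamma'\in(0,1]$.*

By part 3, planning in the noisy MDP with discount $1-\delta/H$ loses at most $\delta$ at every larger discount. Part 1 says that noise acts as a ridge constraint. The optimal action maximizes $P_aW$, where $W=NV^*_\gamma$, and
$$\sum_{I\ne\emptyset}\rho^{-2|I|}\,\hat W(I)^2\le H^2. \tag{1}$$
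The penalty on a coefficient grows exponentially with its order.

## 5. Additive Policies Are Near-Optimal

For $g:S\to\mathbb R$, let $\pi_g(s)=\arg\max_aP_ag(s)$, with ties broken in a fixed order. With deterministic dynamics, $\pi_g$ scores the intended successor of each action and picks the best. Put
$$K=\kappa^{1/\epsilon},\qquad \Lambda=4K^2H=\kappa^{O(\ln(2/\epsilon)/\epsilon)}.$$

**Theorem 5.1** (Additive Policies). *For every $d\ge1$ there is a set $\mathcal G_d$ of additive models of order $d$, depending only on $n,d,\epsilon,\kappa$, with*
$$\log_2|\mathcal G_d|\le n^d\log_2(3\rho^{-d-1})$$
*and the following property. For every MDP of in-degree at most $\kappa$ and every $\gamma\in(0,1]$, some $g\in\mathcal G_d$ satisfies*
$$\Delta_\gamma(\pi_g)\le\Lambda\rho^{d+1}.$$
*If $\gamma<1$, then at every state $s$,*
$$V^*_\gamma(s)-V^{\pi_g}_\gamma(s)\le\frac{\Lambda\rho^{d+1}}{1-\gamma}+H+2\lceil\epsilon^{-1}\ln3n\rceil .$$

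The order needed for a given loss depends on neither the dimension nor the horizon. Since the theorem is not asymptotic, $\kappa$ may also grow with $n$. For fixed noise and loss, polynomial in-degree gives order $O(\log n)$.

In a factored MDP the lookahead can be removed. Suppose the next-state variables are conditionally independent and each has at most $r$ parents. Then $P_a\chi_I$ depends on at most $r|I|$ variables. So $\pi_g$ simply compares $|A|$ additive models of order $rd$ in the current state.

The next theorem makes the policy computable. We assume that $R(s)$ and $P_a\chi_I(s)$ can be evaluated at unit cost. The latter is easy for deterministic or factored dynamics.

**Theorem 5.2** (Planning). *Let $\gamma\in(0,1]$, $\delta\in(0,1)$, and $d\ge1$ satisfy $\Lambda\rho^{d+1}\le\delta$. A randomized algorithm using $|A|\,(n+1)^{O(d)}\,\mathrm{poly}(\Lambda/\delta)$ operations returns an additive model $g$ of order $d$ such that $\Delta_\gamma(\pi_g)\le\delta$ with probability at least $3/4$.*

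The representation result is not specific to binary variables. In general, the right features are the leading eigenfunctions of the noise, which resemble proto-value functions (Mahadevan & Maggioni, 2007).

**Corollary 5.3** (Other Noise Models). *Let $S$ be any finite set and $\mu$ a positive distribution on it. Let $N=e^{-\mathcal L}$, where $-\mathcal L$ generates a $\mu$-reversible Markov chain satisfying the log-Sobolev inequality $\mathrm{Ent}_\mu(u^2)\le C\langle u,\mathcal Lu\rangle$. Suppose $\sum_s\mu(s)\max_aP(s'|s,a)\le\kappa\mu(s')$ for all $s'$, and define $\Lambda$ using $\epsilon=1-e^{-4/C}$. For all $\gamma,\eta\in(0,1)$, some linear combination $g$ of eigenfunctions of $N$ with eigenvalues above $\eta$ has $\Delta_\gamma(\pi_g)\le\Lambda\eta$.*

### 5.1. Proof Outline for Theorems 4.1 and 5.1

Full proofs for this section are in Appendix A.2.

1. **No policy concentrates.** Hypercontractivity shows that from a uniform start, the state density has $L^2$ norm at most $K$ at all times.
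2. **No policy avoids a large set.** Reverse hypercontractivity forces any two well-spread state distributions to overlap after a bounded time. Together with the first step, this bounds the spread of values.
3. **Truncation is safe.** By (1), $W_{\le d}$ is within $H\rho^{d+1}$ of $W$ in $L^2$. By the first step, the greedy policy rarely visits states where the error is large.

## 6. Limits of Simplification by Noise

Could a different representation do better than additive models? To compare fairly, we give it the same access to the model. A *rule* is any map from $\big(s,R(s),(P(\cdot|s,a))_{a\in A}\big)$ to a distribution on actions. A rule induces a policy in each MDP. Ordinary policies are rules, and so is $\pi_g$ for a fixed $g$. A representation with $B$ bits is a family of at most $2^B$ rules, with no restriction on their form or running time.

### 6.1. No Representation Has a Better Rate

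**Theorem 6.1** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Fix $\epsilon\le1/4$, $\kappa\ge4$ and $d\ge1$. There is $c'>0$ such that, for all large $n$ and every family $\mathcal F$ of at most $2^{c'n^{d+1}}$ rules, some two-action MDP of in-degree at most $\kappa$ has*
$$\Delta_1(\pi)\ge c\,\min\{1,\ \kappa^{c/\epsilon}\rho^{d+1}\}\qquad\text{for all }\pi\in\mathcal F .$$
*Moreover, any randomized algorithm that inspects $R$ and $P$ at $o(n^{d+1})$ states and then outputs a rule suffers this loss with probability $1-o(1)$ on some such MDP.*

Thus the best loss achievable with $\Theta(n^d)$ bits, for a large enough implied constant, is $\Theta_{\epsilon,\kappa}(\rho^d)$. The exponent in Theorem 5.2 is also optimal up to a constant factor as $\delta\to0$. Finally, letting $\kappa$ grow with $d$ shows that no polynomial size suffices for loss below $c$ when the in-degree is unrestricted.

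Let $B_n(\delta)$ be the least $B\ge1$ such that some family of $2^B$ rules contains a rule with loss at most $\delta$ for every two-action MDP of in-degree at most $\kappa$ and every $\gamma\in(0,1]$. Solving for $d$ in Theorems 5.1 and 6.1 gives the following.

**Corollary 6.2** (Policy Size). *For fixed $\epsilon\le1/4$, $\kappa\ge4$ and $\delta<c$, as $n\to\infty$,*
$$\frac{\ln(c/\delta)+c\,\epsilon^{-1}\ln\kappa}{\ln(1/\rho)}-2-o(1)\ \le\ \log_nB_n(\delta)\ \le\ \frac{\ln(1/\delta)+O\big(\epsilon^{-1}\ln\kappa\cdot\ln(1/\epsilon)\big)}{\ln(1/\rho)}+o(1).$$

**Proof Outline for Theorem 6.1** (details in Appendix A.3):

1. **A hidden score.** At each step the agent picks one of two random candidates. Candidates are scored by a bounded function of a random polynomial of degree $d+1$. An agent that knows the polynomial keeps an advantage of order $\rho^{d+1}$ after noise. No rule in a small family gains an appreciable advantage.
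2. **An amplifier.** The score biases a counter with $L$ positions, which multiplies the advantage by a factor of order $L$.
3. **Protecting the amplifier.** The counter is stored in an error-correcting code that is repaired slowly. In-degree $\kappa$ allows $L=\kappa^{\Omega(1/\epsilon)}$.

### 6.2. When Noise Does Not Simplify Policies

Sticky noise follows $P$ with probability $\beta$ and otherwise keeps the state. Global reset noise follows $P$ with probability $\alpha$ and otherwise draws the state from $\mu$. Neither gives small policies.

**Proposition 6.3.** *Replace local noise by sticky noise with $\beta\in(0,1]$ or by global reset noise with $\alpha\in(0,1]$. There is an absolute $c''>0$ such that, for all large $n$ and every family of at most $2^{c''2^{n/3}}$ rules, some two-action MDP of in-degree at most $2$ gives every rule in the family average loss at least $1/8$ (sticky) or $\alpha/8$ (reset).*

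The proof is in Appendix A.4.

## 7. Conclusion

Local noise reduces the size of near-optimal policies from exponential to polynomial whenever the in-degree is bounded, and additive models attain the optimal rate. The guarantees are qualitative at realistic problem sizes, since the order is large for weak noise. Theorem 6.1 shows that this is unavoidable in the worst case. Two questions remain open. One is whether the factor $\ln(1/\epsilon)$ in Corollary 6.2 can be removed. The other is when the policy can be learned from a single trajectory without access to the model.

## A. Proofs

### A.1. Spread of Values

We use the inequalities of Bonami (1970) and Borell (1982); see (1.1) and (1.2) in Mossel et al. (2013). For $u>0$,
$$\|Nu\|_q\le\|u\|_p\quad\text{if }1<p<q\text{ and }p-1\ge\rho(q-1), \tag{2}$$
$$\|Nu\|_q\ge\|u\|_p\quad\text{if }q<p<1\text{ and }1-p\ge\rho(1-q). \tag{3}$$
Both hold even with $\rho^2$ in place of $\rho$. When $p>0$ they extend to $u\ge0$ by continuity.

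Let $\bar Pu=\max_aP_au$. The in-degree bound gives $\mathbb E\bar Pu\le\kappa\,\mathbb Eu$ for $u\ge0$. Jensen's inequality, applied to $x^q$ and to $x^{-q}$, then yields
$$\|\bar Pu\|_q\le\kappa^{1/q}\|u\|_q\quad(u\ge0,\ q\ge1),\qquad \|P^\pi u\|_{-q}\ge\kappa^{-1/q}\|u\|_{-q}\quad(u>0,\ q>0). \tag{4}$$

For a distribution $\nu$, write $\nu(u)$ for the mean of $u$ under $\nu$, and put $\|\nu\|=\|d\nu/d\mu\|_2\ge1$. Fix a policy $\pi$, and let $\nu_t$ be the law of the state after $t$ noisy steps from $\nu$. Define
$$T(x)=\lceil\epsilon^{-1}\ln(1+5\ln x)\rceil,\qquad \tau=T(2K)+1,\qquad \theta=\kappa^{-(6+\ln(3/\epsilon))/\epsilon},\qquad H=2\Big(\frac\tau\theta+\frac3\epsilon\Big).$$
Then $\theta\le1/4$. Since $1/\epsilon\le K$, we have $H=\kappa^{O(\ln(2/\epsilon)/\epsilon)}$.

**Lemma A.1.** *For $u\ge0$ and $t\ge0$, we have $\|(\bar PN)^tu\|_2\le K\|u\|_2$. Also $\|\nu_t\|\le K\|\nu\|^{2\rho^t}$. In particular, $\|\mu_t\|\le K$ for all $t$, and $\|\nu_t\|\le\frac32K$ for $t\ge T(\|\nu\|)$.*

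*Proof.* Let $p_j=1+\rho^{-j}$, so that $p_0=2$. By (2) and (4), $\|\bar PNv\|_{p_j}\le\kappa^{1/p_j}\|v\|_{p_{j-1}}$ for $v\ge0$. Since $\sum_{j\ge1}1/p_j\le\sum_{j\ge1}\rho^j\le1/\epsilon$,
$$\|(\bar PN)^tu\|_{p_t}\le K\|u\|_2 .$$
As $p_t\ge2$, this proves the first claim.

Let $f=d\nu/d\mu$ and $x=\rho^t$. The exponent conjugate to $p_t$ is $1+x$, so
$$\nu_t(u)\le\langle f,(\bar PN)^tu\rangle\le K\|f\|_{1+x}\|u\|_2 .$$
Taking $u=d\nu_t/d\mu$ gives $\|\nu_t\|\le K\|f\|_{1+x}$. By concavity, $\mathbb Ef^{1+x}=\nu(f^x)\le\|\nu\|^{2x}$, and hence $\|f\|_{1+x}\le\|\nu\|^{2x}$. For $t\ge T(\|\nu\|)$, this is at most $e^{2/5}<3/2$. $\square$

**Lemma A.2.** *If $\|\nu\|\le2K$ and $\mu(B)\ge1/2$, then $\nu_\tau(B)\ge\theta$.*

*Proof.* Let $u_j=(P^\pi N)^j\mathbf 1_B$ and $q_j=e^{\epsilon(j-1/2)}-1$. Then $-q_0\in[\epsilon/3,1)$, and $q_j>0$ for $j\ge1$. Also $(1+q_{j-1})/(1+q_j)=e^{-\epsilon}\ge\rho$. So (3) and (4) give
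$$\|u_j\|_{-q_j}\ge\kappa^{-1/q_j}\|u_{j-1}\|_{-q_{j-1}}\quad(j\ge1),\qquad\text{while}\qquad\|u_0\|_{-q_0}\ge2^{-3/\epsilon}.$$
The exponents satisfy
$$\sum_{j\ge1}\frac1{q_j}\le\frac2\epsilon+\frac1\epsilon\int_{\epsilon/2}^\infty\frac{dv}{e^v-1}\le\frac{2+\ln(3/\epsilon)}\epsilon .$$
Let $q=q_\tau\ge5\ln(2K)$. By Jensen's inequality and then Cauchy–Schwarz,
$$\nu_\tau(B)=\nu(u_\tau)\ge\nu(u_\tau^{-q/2})^{-2/q}\ge\|\nu\|^{-2/q}\|u_\tau\|_{-q}\ge\tfrac12\,2^{-3/\epsilon}\kappa^{-(2+\ln(3/\epsilon))/\epsilon}.$$
Since $\kappa\ge2$, this is at least $\theta$. $\square$

*Proof of Theorem 4.1.* Write $V=V^\pi_\gamma$. Because rewards lie in $[0,1]$,
$$|\nu(V)-\nu'(V)|\le t+|\nu_t(V)-\nu'_t(V)|\qquad\text{for all }\nu,\nu',t. \tag{5}$$
Let $\mathcal D=\{\nu:\|\nu\|\le2K\}$ and $\Phi=\max_{\nu,\nu'\in\mathcal D}|\nu(V)-\nu'(V)|$.

Take $\nu,\nu'\in\mathcal D$ and let $B=\{s:\nu_\tau(s)\le\nu'_\tau(s)\}$. One of $B$ and $B^c$ has $\mu$-measure at least $1/2$. By Lemma A.2,
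$$\sum_s\min\{\nu_\tau(s),\nu'_\tau(s)\}=\nu_\tau(B)+\nu'_\tau(B^c)\ge\theta .$$
We can therefore write $\nu_\tau=\theta\omega+(1-\theta)\tilde\nu$ and $\nu'_\tau=\theta\omega+(1-\theta)\tilde\nu'$ for distributions $\omega,\tilde\nu,\tilde\nu'$. Since $\tilde\nu\le\frac43\nu_\tau$, Lemma A.1 gives $\tilde\nu\in\mathcal D$, and likewise $\tilde\nu'\in\mathcal D$. Now (5) gives $\Phi\le\tau+(1-\theta)\Phi$, so $\Phi\le\tau/\theta\le H/2$.

For arbitrary $\nu$, apply (5) with $\nu'=\mu$ and $t=T(\|\nu\|)$. Both $\nu_t$ and $\mu_t$ lie in $\mathcal D$, so
$$|\nu(V)-\mathbb EV|\le\Phi+T(\|\nu\|). \tag{6}$$
A point mass has $\|\nu\|=2^{n/2}$, which proves part 2.

For part 1, let $u$ be the positive or the negative part of $V-\mathbb EV$, and assume $u\not\equiv0$. Let $\nu$ have density $u/\mathbb Eu$, and put $x=\|\nu\|\ge1$. The left side of (6) equals $\mathbb Eu^2/\mathbb Eu=x\|u\|_2$. Also $T(x)/x\le1+5\ln x/(\epsilon x)\le3/\epsilon$. Hence $\|u\|_2\le\Phi+3/\epsilon\le H/2$. Adding the two parts proves part 1.

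For part 3, let $w_t=\mu_t(V)-\mathbb EV$. Then $w_0=0$ and $|w_t|\le\Phi$. The Bellman equation gives $\mu_t(R)=J_\gamma(\pi)+w_t-\gamma w_{t+1}$. Summing against $(1-\gamma')\gamma'^{\,t}$,
$$J_{\gamma'}(\pi)-J_\gamma(\pi)=(\gamma'-\gamma)(1-\gamma')\sum_{t\ge1}\gamma'^{\,t-1}w_t .$$
So $J_\gamma(\pi)$ is $H/2$-Lipschitz in $\gamma$, and so is its maximum over $\pi$. The case $\gamma=1$ follows by taking limits. $\square$

### A.2. Additive Policies

**Lemma A.3.** *For $\gamma<1$ and any $g$, we have $\Delta_\gamma(\pi_g)\le2K^2\|g-NV^*_\gamma\|_2$.*

*Proof.* Let $W=NV_\gamma^*$ and $\pi=\pi_g$. Put $u=\gamma(\bar PW-P^\pi W)$. Since $P^\pi g=\bar Pg$, we have $0\le u\le2\bar P|g-W|$. The Bellman equations give
$$V^*_\gamma-V^\pi_\gamma=\sum_{t\ge0}\gamma^t(P^\pi N)^tu .$$
By Lemma A.1 and (4), $\Delta_\gamma(\pi)\le K\|u\|_2\le2K\sqrt\kappa\,\|g-W\|_2$. Finally, $\sqrt\kappa\le K$. $\square$

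*Proof of Theorem 5.1.* The mean-zero additive models of order $d$ form a Euclidean space of dimension at most $n^d$. Let $\mathcal G_d$ be an $H\rho^{d+1}$-net of its ball of radius $H$. The usual volume bound gives such a net with at most $(3\rho^{-d-1})^{n^d}$ elements.

Let $\gamma<1$ and $W=NV^*_\gamma$. By (1), the function $W_{\le d}-\mathbb EW$ lies in this ball, and
$$\|W-W_{\le d}\|_2\le H\rho^{d+1}. \tag{7}$$
So some $g\in\mathcal G_d$ has $\|g+\mathbb EW-W\|_2\le2H\rho^{d+1}$. Adding a constant to $g$ does not change $\pi_g$. Lemma A.3 therefore gives $\Delta_\gamma(\pi_g)\le\Lambda\rho^{d+1}$. The bound at each state follows by applying Theorem 4.1(2) to $\pi_g$ and to an optimal policy.

Since $\mathcal G_d$ is finite, a single $g$ works along some sequence $\gamma\uparrow1$. That $g$ works for $\gamma=1$. $\square$

*Proof of Theorem 5.2.* Put $h=4H/\delta$ and $\gamma'=\min\{\gamma,1-1/h\}$. Then $V=V^*_{\gamma'}$ takes values in $[0,h]$. The algorithm is fitted value iteration with parameters $d_0,m,t_0$, chosen below. Start from $U_0=0$. For $j=0,\dots,t_0$, draw fresh uniform states $s_1,\dots,s_m$ and define
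$$g_j=\sum_{|I|\le d_0}\rho^{|I|}\Big(\frac1m\sum_{i=1}^mU_j(s_i)\chi_I(s_i)\Big)\chi_I,\qquad U_{j+1}=\mathrm{clip}_{[0,h]}\big(R+\gamma'\bar Pg_j\big).$$
Only the coefficients of $g_j$ are stored, and $U_{j+1}$ is evaluated from them when needed. The output is $g=(g_{t_0})_{\le d}$.

Let $e_j=|g_j-NU_j|$, and write $\mathbf E$ for expectation over the samples. Given $U_j$, each empirical coefficient is unbiased and has variance at most $h^2/m$. Hence
$$\mathbf E\|e_j\|_2\le\eta:=h\rho^{d_0+1}+h\sqrt{(n+1)^{d_0}/m}.$$
Pointwise, $|U_{j+1}-V|\le\gamma'\bar PN|U_j-V|+\bar Pe_j$. The operator $\bar PN$ is monotone and sublinear, so
$$|U_{t_0}-V|\le\gamma'^{\,t_0}h+\sum_{j<t_0}(\gamma'\bar PN)^{t_0-1-j}\bar Pe_j .$$
Apply Lemma A.1, (4), and the fact that $N$ is an $L^2$ contraction. This gives
$$\mathbf E\|g_{t_0}-NV\|_2\le\gamma'^{\,t_0}h+(hK^2+1)\eta .$$
Both $h$ and $K^2$ are at most $\Lambda/\delta\le\rho^{-d-1}$. So the right side is at most $\delta/(32K^2)$ for some $d_0=O(d)$, $t_0=\mathrm{poly}(\Lambda/\delta)$ and $m=(n+1)^{d_0}\mathrm{poly}(\Lambda/\delta)$. These choices give the stated operation count.

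By Markov's inequality and (7), with probability at least $3/4$,
$$\|g-NV\|_2\le\frac{\delta}{8K^2}+H\rho^{d+1}.$$
Lemma A.3 then gives $\Delta_{\gamma'}(\pi_g)\le\delta/4+\delta/2$. By Theorem 4.1(3), passing to $\gamma$ adds at most $H/h=\delta/4$. $\square$

*Proof of Corollary 5.3.* For a reversible chain, the log-Sobolev inequality implies (2) and (3) with $\rho=e^{-4/C}$. The first is Gross's theorem (Gross, 1975), and the second is Theorem 1.10 of Mossel et al. (2013). The weighted in-degree condition gives (4). The proofs of Theorem 4.1(1) and Lemma A.3 use only (2)–(4), so they apply unchanged.

Let $g$ be the projection of $NV^*_\gamma$ onto the eigenfunctions with eigenvalues above $\eta$. These include the constants, and $N$ is self-adjoint with positive spectrum. Therefore $\|g-NV^*_\gamma\|_2\le\eta H$, and Lemma A.3 finishes the proof. $\square$

### A.3. The Lower Bound

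Put $D=d+1\ge2$. We also write $N$ for local noise on $\{-1,1\}^k$.

**Lemma A.4** (Hidden Score). *Fix $D$, $\rho$, and $0<\xi\le\rho^D/24$, and let $Z=\binom kD$. There is a random function $\varphi:\{-1,1\}^k\to[-1,1]\cap\frac\xi2\mathbb Z$ with the following property. Let $\mathcal Q$ be any set of at most $e^{\xi^2Z/64}$ probability densities bounded by $2$. With probability $1-o(1)$ as $k\to\infty$, uniformly in $\mathcal Q$:*

1. *$|\langle f,N\varphi\rangle|\le\xi$ for every $f\in\mathcal Q\cup\{1\}$;*
2. *if $x^0,x^1$ are independent and uniform, and $x$ equals $x^0$ when $N\varphi(x^0)\ge0$ and $x^1$ otherwise, then $N\varphi(x)$ has mean at least $\rho^D/12$.*

*Proof.* Let $w=(w_I)_{|I|=D}$ be independent standard Gaussians. Define
$$\psi_w=\sin\Big(Z^{-1/2}\sum_{|I|=D}w_I\chi_I\Big),$$
and let $\varphi$ be $\psi_w$ rounded toward zero to a multiple of $\xi/2$. Note that $\|\psi_w-\psi_{w'}\|_2\le|w-w'|/\sqrt Z$. We use Gaussian concentration: an $a$-Lipschitz function of $w$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$.

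For a density $f\le2$, the map $w\mapsto\langle f,N\psi_w\rangle$ is odd and $2/\sqrt Z$-Lipschitz. It exceeds $\xi/2$ in absolute value with probability at most $2e^{-\xi^2Z/32}$. Rounding changes it by at most $\xi/2$. A union bound proves part 1.

For part 2, let $v$ be uniform and let $v'$ be a noisy copy of $v$. Put $\Gamma=Z^{-1}\sum_{|I|=D}\chi_I(v)\chi_I(v')$. Standard Gaussians $X,Y$ with covariance $\Gamma$ satisfy $\mathbf E\sin X\sin Y=e^{-1}\sinh\Gamma$. The mean of $\Gamma$ is $\rho^D$. Every power of $\Gamma$ has nonnegative mean, because it is an average of terms $\chi_{I'}(v)\chi_{I'}(v')$ with mean $\rho^{|I'|}$. Therefore
$$\mathbf E_w\|N\psi_w\|_1\ge\mathbf E_w\langle\psi_w,N\psi_w\rangle=e^{-1}\,\mathbf E_{v,v'}\sinh\Gamma\ge\rho^D/e .$$
The map $w\mapsto\|N\psi_w\|_1$ is $1/\sqrt Z$-Lipschitz. So with probability $1-o(1)$ we have $\|N\varphi\|_1\ge\rho^D/3-\xi/2$. Part 1 gives $|\mathbb E\varphi|\le\xi$. The mean in part 2 is then at least
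$$\mathbb E(N\varphi)_+-\xi\ \ge\ \tfrac12(\|N\varphi\|_1-\xi)-\xi\ \ge\ \rho^D/6-2\xi\ \ge\ \rho^D/12.\qquad\square$$

**The counter.** Set
$$\lambda=4\epsilon,\qquad \ell=\lfloor\lambda^{-1}\ln(\kappa/3)\rfloor,\qquad L=2^{\lfloor\ell/200\rfloor}.$$
For $\kappa\ge4$ we have $\ln(\kappa/3)\ge\frac15\ln\kappa$, so
$$L\ge\tfrac12\,\kappa^{1/(6000\epsilon)}. \tag{8}$$
Assume for now that $L\ge2400$. By the Gilbert–Varshamov bound, there is a linear code $\{c_j:j\in\mathbb Z_L\}\subset\mathbb F_2^\ell$ with minimum distance greater than $2\ell/5$. (The bound allows rate $1-h_2(2/5)>0.029$, where $h_2$ is binary entropy, and we need only $1/200$.)

Fix a representative of minimum weight in each coset of the code. Every $y\in\mathbb F_2^\ell$ is then uniquely $c_j+e$ with $e$ a representative. Give $y$ the reward $\frac12(1+\sin(2\pi j/L))$. Given a sign $\sigma\in\{-1,1\}$, the register $y$ is updated in two stages:

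1. **Count.** With probability $L^{-2}$, *restart* by setting $j'=0$. Otherwise set $j'=j+\sigma$. Move to $c_{j'}+e$.
2. **Repair.** Form a set $E$ that contains each coordinate independently with probability $\lambda$. Let $e'$ be $e$ with its coordinates in $E$ set to zero. Move to $c_{j'}+e'$.

The first stage has column sums at most $1+L\cdot L^{-2}\le3/2$. Given $E$, the second stage alters only coordinates in $E$, so it is at most $2^{|E|}$-to-one. Its column sums are thus at most $\mathbf E\,2^{|E|}=(1+\lambda)^\ell\le\kappa/3$. Hence the whole update has column sums at most $\kappa/2$.

Local noise then adds a vector $\zeta$ of independent Bernoulli$(\epsilon/2)$ bits. Let $Q_b$ be the resulting kernel on $y$ when $\sigma$ has mean $b$. All its entries are positive. Let $G(b)$ be its stationary mean reward.

**Lemma A.5** (Amplifier). *For $0\le b\le1/L$, we have $G(b)-G(0)\ge Lb/1200$.*

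*Proof.* Write $e'+\zeta=F+e_{\rm new}$, with $F$ a codeword and $e_{\rm new}$ a representative. The new codeword is $c_{j'}+F$. Call the step a *fault* if $F\ne0$. The process $(e,F)$ evolves independently of the signs and restarts. We work with its stationary version.

We first bound the probability of a fault. Given $e$, the bits of $e'+\zeta$ are independent. Each equals $1$ with probability $\epsilon/2+(1-\lambda)\rho$ where $e$ is $1$, and with probability $\epsilon/2$ elsewhere. Thus, if $|e|$ is stochastically dominated by $\mathrm{Bin}(\ell,p)$, then $|e'+\zeta|$ is dominated by $\mathrm{Bin}(\ell,\epsilon/2+(1-\lambda)\rho p)$. The same holds for $|e_{\rm new}|$, which is at most $|e'+\zeta|$. Iterating from $p=1$, the parameter converges to a value at most $\epsilon/(2\lambda)=1/8$.

A vector of weight at most $\ell/5$ is the unique lightest element of its coset. So a fault requires $|e'+\zeta|>\ell/5$. Since $\mathrm{KL}(\frac15\|\frac18)>\frac1{50}$, the Chernoff bound gives
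$$\Pr[\text{fault}]\le e^{-\ell/50}\le L^{-4}.$$

Let $p_0=L^{-2}$, and let $r$ be the number of signs added since the last restart. Then $r$ has law $p_0(1-p_0)^r$ on $r\ge0$. Let $G_0(b)$ be the mean reward of an ideal counter whose position is the sum of these $r$ signs.

Condition on the restarts and on the process $(e,F)$. The true and ideal rewards are then $[0,1]$-valued functions of the $r$ signs. They coincide unless one of the last $r+1$ steps was a fault. Changing the mean of the signs from $0$ to $b$ changes the expectation of either function by at most $rb/2$. Hence
$$\big|(G(b)-G(0))-(G_0(b)-G_0(0))\big|\le L^{-4}\,b\;\mathbf E[r(r+1)]\le2b .$$

It remains to compute $G_0$. With $\omega=2\pi/L$,
$$G_0(b)-G_0(0)=\frac12\,\mathrm{Im}\,\frac{p_0}{1-(1-p_0)(\cos\omega+\mathrm ib\sin\omega)}=\frac{p_0(1-p_0)\,b\sin\omega}{2\,|1-(1-p_0)(\cos\omega+\mathrm ib\sin\omega)|^2}.$$
The modulus is at most $p_0+\omega^2/2+b\omega\le28/L^2$. Since $\sin\omega\ge4/L$, the numerator is at least $3b/L^3$. So $G_0(b)-G_0(0)\ge Lb/600$. Finally, $2b\le Lb/1200$ because $L\ge2400$. $\square$

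*Proof of Theorem 6.1.* Suppose first that $L\ge2400$.

**Parameters.** Put $b=\min\{\rho^D/12,1/L\}$ and $\eta=Lb/2400$. Choose $t_0\ge1$ such that, from every start, the mean reward after $t_0$ steps of $Q_0$ is within $\eta/2$ of $G(0)$. Put $\xi=\min\{b/2,\eta/t_0\}$. None of these numbers depends on $n$.

**The MDP.** Let $k=\lfloor(n-\ell)/3\rfloor$, and draw $\varphi$ from Lemma A.4. A state consists of the register $y$, three blocks $z,x^0,x^1\in\{-1,1\}^k$, and at most two spare variables. Its reward is the reward of $y$. Under action $a\in\{0,1\}$:

- a sign $\sigma$ is drawn with mean $\varphi(z)$, and $y$ is updated by counting and repair;
- $z$ is replaced by $x^a$;
- $x^0$, $x^1$ and the spare variables are redrawn uniformly.

Fix $a$ and $z$. The sum over $y$ of the probability of reaching a given $y'$ is at most $\kappa/2$. The update of all the other variables is doubly stochastic. So each $P_a$ has column sums at most $\kappa/2$, and the in-degree is at most $\kappa$.

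**What a rule can see.** The input to a rule is determined by $s$ and the number $\varphi(z)$. Fix a rule, fix all variables other than $x^0,x^1$, and fix one of the at most $1+4/\xi$ possible values of $\varphi(z)$. When $x^0,x^1$ are uniform, the selected block $x^a$ has a density $f\le2$. Let $\mathcal Q$ be the set of all densities obtained in this way from $\mathcal F$. This set does not depend on $\varphi$, and
$$|\mathcal Q|\le|\mathcal F|\,2^n(1+4/\xi).$$
Since $Z=\Theta(n^D)$ and $D\ge2$, Lemma A.4 applies for small enough $c'$ and large $n$. Assume that its two conclusions hold.

**Rules in $\mathcal F$.** Start from $\mu$ and let $t\ge1$. The pair $(x^0_{t-1},x^1_{t-1})$ is uniform. It is independent of $y_0,\dots,y_t$, of $z_{t-1}$, and of the spare variables at time $t-1$, taken together. This holds because the pair is freshly drawn, and the step from $y_{t-1}$ to $y_t$ uses neither the pair nor the action.

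Conditionally on those variables, the sign $\sigma_t$ therefore has mean $\langle f,N\varphi\rangle$ for some $f\in\mathcal Q$. This mean lies in $[-\xi,\xi]$. So the law of $y_{t+1}$ given $y_0,\dots,y_t$ is within total variation $\xi/2$ of $Q_0(y_t,\cdot)$. Coupling for $t_0$ steps shows that the expected reward at time $t+t_0$ is at most $G(0)+\eta/2+t_0\xi/2$. Hence
$$J_1(\pi)\le G(0)+\eta\qquad\text{for all }\pi\in\mathcal F .$$

**A better policy.** The selection in Lemma A.4(2) gives the signs mean at least $\rho^D/12\ge b$. Always selecting $x^0$ gives mean at most $\xi<b$. Some mixture of these two selections therefore gives mean exactly $b$. This policy looks only at $x^0,x^1$, so under it $(y_t)_{t\ge1}$ is a Markov chain with kernel $Q_b$. Its average reward is $G(b)$. By Lemma A.5, every $\pi\in\mathcal F$ has
$$\Delta_1(\pi)\ge G(b)-G(0)-\eta\ge\frac{Lb}{2400}=\frac{\min\{1,\ L\rho^D/12\}}{2400}.$$

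**The case $L<2400$.** Omit the register $y$, take $k=\lfloor n/3\rfloor$ and $\xi=\rho^D/24$, and use the reward $(1+\varphi(z))/2$. Call this the *direct MDP*. Its in-degree is at most $2$, and a rule again sees only $s$ and $\varphi(z)$. Define $\mathcal Q$ as before. By Lemma A.4, rules in $\mathcal F$ have average reward at most $(1+\xi)/2$, while some policy has at least $(1+\rho^D/12)/2$. The loss is at least
$$\rho^D/48\ge L\rho^D/(48\cdot2400).$$
In both cases, (8) gives the stated bound for a small absolute constant $c$.

**Algorithms.** Fix the random seed of an algorithm that inspects at most $q$ states. Each inspection reveals only a value $\varphi(z)$. As $\varphi$ varies, the algorithm thus has at most $(1+4/\xi)^q$ possible outputs. For $q=o(n^D)$, these outputs form a family to which the argument above applies, with probability $1-o(1)$ over $\varphi$, uniformly in the seed. Averaging over seeds gives a single $\varphi$ on which the algorithm suffers the stated loss with probability $1-o(1)$. $\square$

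### A.4. Sticky and Global Reset Noise

*Proof of Proposition 6.3.* Use the direct MDP with $k=\lfloor n/3\rfloor$, and let $\varphi$ have independent uniform $\pm1$ values. The family $\mathcal F$ induces at most $|\mathcal F|2^{n+1}$ selection densities $f\le2$, and this set does not depend on $\varphi$. Hoeffding's inequality gives
$$\Pr\big[|\langle f,\varphi\rangle|>0.1\big]\le2e^{-2^k/800}.$$
For small $c''$ and large $n$, some $\varphi$ therefore has $|\langle f,\varphi\rangle|\le0.1$ for all these densities and for $f=1$.

Start from $\mu$. Under either noise model and any policy, induction shows that $(x^0_t,x^1_t)$ is uniform and independent of the rest of $s_t$. So under a rule in $\mathcal F$, the selected block has mean score at most $0.1$. Selecting the block with the higher score gives mean at least $1-2(0.55)^2=0.395$.

Let $a_t$ be the mean score of the block selected at time $t$, and let $m_t$ be the mean of $\varphi(z_t)$. Then
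$$m_{t+1}=\beta a_t+(1-\beta)m_t\quad\text{(sticky)},\qquad m_{t+1}=\alpha a_t+(1-\alpha)\mathbb E\varphi\quad\text{(reset)}.$$
The expected reward at time $t$ is $(1+m_t)/2$. Averaging over time gives a loss of at least $0.295/2>1/8$ under sticky noise, and at least $\alpha$ times this under reset noise. $\square$
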